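\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\header}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hspace*{\fill}$\square$}

\begin{document}

\title{Influence Maximization: Near-Optimal Time Complexity\\ from a Single Tail Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em influence maximization}, one chooses $k$ seeds in a network with $n$ nodes and $m$ edges so that a random cascade from the seeds is as large as possible in expectation. Tang, Xiao, and Shi proved that, under the triggering model, a $(1-1/e-\varepsilon)$-approximate solution can be found with probability at least $1-n^{-\ell}$ in $O((k+\ell)(m+n)\log n/\varepsilon^2)$ expected time. Existing proofs show that enough samples are drawn, show that enough samples give accurate estimates, and then deal with the dependence between these two statements.

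This paper gives a proof with none of these three steps. We sample until a fixed budget is spent, as Borgs et al.\ do, and run the greedy algorithm once. For each poor seed set, we exhibit one random walk that drifts downward but must end high if that set is returned. Markov's inequality and a union bound then give the theorem, and the time bound holds in the worst case. The same lemma also yields a short analysis of the algorithms {\em TIM} and {\em TIM$^+$} as they were published.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a social network $G$ with $n$ nodes and $m$ edges, in which active nodes activate their neighbors at random. {\em Influence maximization} is the task of choosing $k$ initially active nodes that maximize the expected number of nodes active at the end. Kempe et al.\ \cite{KKT} posed it as a discrete optimization problem and gave a greedy $(1-1/e-\varepsilon)$-approximation. Borgs et al.\ \cite{BBCL} reached near-linear time for fixed $k$. Their method samples {\em reverse reachable (RR) sets} until a computation budget runs out, and then solves a maximum coverage problem on the samples.

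Under a budget, the number of samples depends on the samples themselves, so the Chernoff bounds do not apply directly. For this reason, Tang, Xiao, and Shi \cite{TIM} fix the number of samples in a separate estimation phase. Their algorithm {\em TIM} establishes the theorem that concerns us here: under the triggering model, one can compute a $(1-1/e-\varepsilon)$-approximate solution with probability at least $1-n^{-\ell}$ in $O((k+\ell)(m+n)\log n/\varepsilon^2)$ expected time.

Guarantees of this kind have since been derived in several other ways \cite{IMM,Chen,OPIM,Seddighin,Zhang}, and also in the revised version of \cite{BBCL}. The proofs that we know share a plan: they control the number of samples, and they prove that spreads are estimated well from a given number of samples. To combine the two, they need fresh samples, a union bound over sample sizes, or an interpolation between sample sizes. This last step is delicate, as Chen \cite{Chen} showed by finding a gap in the analysis of \cite{IMM}.

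\header{Our Contributions.} We show that the plan can be dropped. At termination, two inequalities hold with certainty: the greedy solution covers at least $1-1/e$ times as many samples as the optimal seed set does, and the budget has been spent. Adding them gives one inequality about one sum. If the solution is poor, the terms of that sum have negative mean, and a single tail bound shows that the inequality is unlikely. This leads to the following results:
\begin{enumerate}
\item We prove the theorem of \cite{TIM} with the same model, ratio, success probability, and time bound, the last now in the worst case (Theorem~\ref{thm:main}). Apart from two standard facts that the earlier proofs also use (Lemmas \ref{lem:rr} and \ref{lem:greedy}), the proof consists of one lemma (Lemma~\ref{lem:key}), and it quotes no concentration inequality.
\item For readers who take the theorem as a statement about the particular algorithms {\em TIM} and {\em TIM$^+$}, we prove that statement too (Theorem~\ref{thm:tim}). Theorem~\ref{thm:main} does not depend on this part.
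\end{enumerate}
The algorithm in Theorem~\ref{thm:main} is essentially that of Borgs et al., and the exponential bound for a stopped random walk is classical \cite{Ville,Wald}. What we contribute is the choice of the walk.

\section{Preliminaries}\label{sec:prelim}

This section fixes the model and recalls two standard facts. All lemmas in the paper, including these two, are proved in the appendix. Logarithms are natural unless a base is shown.

\subsection{Problem Definition}

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges, and let $d(v)$ be the in-degree of $v$. In the {\em triggering model} \cite{KKT}, every node $v$ independently draws a set $T_v$ of its in-neighbors from a distribution $\T(v)$. The nodes of a seed set $S$ start active, and any other node $v$ becomes active once $T_v$ contains an active node. Equivalently, let $g$ be the random graph that keeps an edge $(u,v)$ exactly when $u\in T_v$. The nodes that end up active are those reachable from $S$ in $g$, and their number is the {\em spread} $I(S)$. The independent cascade (IC) and linear threshold (LT) models are special cases.

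The input also includes $1\le k\le n$, $0<\varepsilon\le1$, and $\ell>0$. Fix a size-$k$ set $S^\circ$ with the largest expected spread $\OPT$, and write
\[
\alpha=1-1/e,\qquad \rho=\OPT/n .
\]
We call a size-$k$ set $S$ {\em bad} if $\E[I(S)]<(\alpha-\varepsilon)\OPT$. The goal is to return a size-$k$ set that is not bad.

We use the cost model implicit in \cite{TIM}: arithmetic has unit cost, and a sample from $\T(v)$ takes $O(1+d(v))$ time, as it does under IC and LT.

\subsection{Borgs et al.'s Method}

\begin{definition}[Random RR Set]
Draw $g$ as above and, independently, a uniformly random root in $V$. The set $R$ of nodes that can reach the root in $g$, the root included, is a random RR set.
\end{definition}

Let $x_S(R)$ be $1$ if $S\cap R\ne\emptyset$, in which case we say that $S$ {\em covers} $R$, and $0$ otherwise. Define the {\em cost} of $R$ as
\begin{equation}\label{eq:cost}
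c(R)=\sum_{v\in R}\frac{1+d(v)}{m+n}\;\in\;(0,1].
\end{equation}
To generate $R$, we search backward from the root and draw $T_v$ when $v$ is first visited. We clear the visit marks afterward by scanning $R$. After a one-time $O(n)$ initialization, this takes $O((m+n)\,c(R))$ time. The next lemma is essentially Observation~3.2 and Claim~3.3 in \cite{BBCL}.

\begin{lemma}\label{lem:rr}
A random RR set $R$ satisfies $\E[x_S(R)]=\E[I(S)]/n$ for every node set $S$. Moreover, $\E[c(R)]\le\rho$.
\end{lemma}

Given RR sets $R_1,\dots,R_\theta$, the {\em greedy algorithm} selects $k$ nodes one at a time. Each time, it takes a new node that lies in the largest number of sets not yet covered. Its guarantee \cite{NWF} and its linear-time implementation \cite{BBCL} are well known:

\begin{lemma}\label{lem:greedy}
The greedy algorithm takes $O(n+\sum_i|R_i|)$ time, and its output $S$ satisfies $\sum_i x_S(R_i)\ge\alpha\sum_i x_{S^\circ}(R_i)$.
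\end{lemma}

\section{Proposed Solution}\label{sec:solution}

This section first bounds the failure probability of budgeted sampling, and then derives the main theorem.

\subsection{Node Selection}

Algorithm~\ref{alg:select} charges $h(R)$ for each RR set $R$, and stops sampling once the charges reach a budget $t$. The last set is generated in full and is kept. For the main theorem we take $h=c$ and $t=\tau$, where
\begin{equation}\label{eq:tau}
\tau=\frac{8}{\varepsilon^2}\left(\ell\log n+\log\binom nk\right).
\end{equation}
Other choices of $h$ and $t$ are needed only in Section~\ref{sec:ext}.

\begin{algorithm}[h]
\caption{BudgetedSelection$(G,k,h,t)$}\label{alg:select}
\begin{algorithmic}[1]
\State Draw independent random RR sets $R_1,R_2,\dots$, up to the first $\theta$ with $\sum_{i\le\theta}h(R_i)\ge t$.
\State \Return the output of the greedy algorithm on $R_1,\dots,R_\theta$.
\end{algorithmic}
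\end{algorithm}

Fix a bad set $S$, and give each RR set the score
\begin{equation}\label{eq:score}
Z(R)=x_S(R)-\alpha\,x_{S^\circ}(R)+\frac\varepsilon2\,h(R).
\end{equation}
Suppose that Algorithm~\ref{alg:select} returns $S$. Over the samples, the first two terms have a nonnegative total by Lemma~\ref{lem:greedy}, and the charges total at least $t$. Hence,
\begin{equation}\label{eq:high}
\text{if Algorithm~\ref{alg:select} returns $S$, then}\quad \sum_{i\le\theta}Z(R_i)\ge\frac{\varepsilon t}{2}.
\end{equation}
On the other hand, since $S$ is bad, the first two terms together have mean below $-\varepsilon\rho$. If $\E[h(R)]\le\rho$, the third term gives back at most half of this. The partial sums of the scores therefore drift downward. Our bounds on the drift and on the second moment of a step are both proportional to $\rho$, so this unknown quantity cancels when we bound the chance of climbing to $\varepsilon t/2$. This is why $\OPT$ never has to be estimated.

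\begin{lemma}\label{lem:key}
Let $h$ map RR sets to $(0,1]$ with $\E[h(R)]\le\rho$, and let $t\ge\tau$. Then Algorithm~\ref{alg:select} returns a bad set with probability at most $n^{-\ell}$.
\end{lemma}

\subsection{Putting It Together}

Run Algorithm~\ref{alg:select} with $h=c$ and $t=\tau$. By Lemmas \ref{lem:rr} and \ref{lem:key}, it fails with probability at most $n^{-\ell}$. The sets before the last one cost less than $\tau$ in total, and the last one costs at most $1$. Thus the sampling time and $\sum_i|R_i|$ are both $O((\tau+1)(m+n))$, and by Lemma~\ref{lem:greedy} so is the time of the greedy algorithm. Since $\log\binom nk\le k\log n$, we have proved the main theorem.

\begin{theorem}\label{thm:main}
Under the triggering model, Algorithm~\ref{alg:select} with $h=c$ and $t=\tau$ finds a $(1-1/e-\varepsilon)$-approximate solution with probability at least $1-n^{-\ell}$. Every execution takes $O((k+\ell)(m+n)\log n/\varepsilon^2)$ time.
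\end{theorem}

If a sample from $\T(v)$ takes $O(1+d(v))$ time only in expectation, then the time bound holds in expectation. Indeed, each draw has that expected time given the past, and the quantities $1+d(v)$ over all draws always sum to less than $(\tau+1)(m+n)$.

\section{Extensions}\label{sec:ext}

We now apply Lemma~\ref{lem:key} to the original algorithms of \cite{TIM}, with sample sizes rounded up. As there, we assume $\ell\ge1/2$ and $m\ge1$.

\subsection{Tang et al.'s Parameter Estimation}

Both algorithms start with Algorithm~\ref{alg:kpt}, whose output $K$ is called $KPT^*$ in \cite{TIM}. It uses
\[
w(R)=\sum_{v\in R}d(v),\qquad
\kappa(R)=1-\Big(1-\frac{w(R)}m\Big)^k,\qquad
a=6\ell\log n+6\log\log_2n .
\]

\begin{algorithm}[h]
\caption{KptEstimation$(G,k)$, from \cite{TIM}}\label{alg:kpt}
\begin{algorithmic}[1]
\For{$i=1$ to $L=\lfloor\log_2n\rfloor-1$}
\State Draw a new batch of $N_i=\lceil a2^i\rceil$ random RR sets, and let $s_i$ be the sum of their $\kappa$ values.
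\State {\bf if} $s_i>N_i2^{-i}$ {\bf then return} $K=ns_i/(2N_i)$.
\EndFor
\State \Return $K=1$.
\end{algorithmic}
\end{algorithm}

Let $\mu=\E[\kappa(R)]$. The next two lemmas play the role of Lemmas 4--7 and Theorem 2 in \cite{TIM}. The interpretation of $\kappa$ used to prove the first is due to \cite{TIM}.

\begin{lemma}\label{lem:mu}
We have $1/n\le\mu\le\rho$. The expected size of a random RR set and the expected time to generate it are $O((m+n)\mu)$.
\end{lemma}

\begin{lemma}\label{lem:kpt}
Algorithm~\ref{alg:kpt} draws $O(a/\mu)$ RR sets in expectation. Its output satisfies $\Pr[K>\OPT]\le n^{-\ell}$ and $\E[1/K]=O(1/(n\mu))$.
\end{lemma}

\subsection{Guarantees for {\em TIM} and {\em TIM$^+$}}

The remaining parameters in \cite{TIM} are
\[
\lambda=\frac{(8+2\varepsilon)\,n\log\big(2n^\ell\binom nk\big)}{\varepsilon^2},\qquad
\varepsilon'=5\sqrt[3]{\frac{\ell\varepsilon^2}{k+\ell}},\qquad
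\lambda'=\frac{(2+\varepsilon')\,\ell n\log n}{\varepsilon'^2}.
\]
{\em TIM} computes $K$ and runs the greedy algorithm on $\theta=\lceil\lambda/K\rceil$ fresh RR sets. {\em TIM$^+$} first runs the greedy algorithm on the last batch of Algorithm~\ref{alg:kpt} to get a set $S'$. It then measures the fraction $f$ of $\theta'=\lceil\lambda'/K\rceil$ fresh RR sets that $S'$ covers, and continues as {\em TIM} with $K^+=\max\{K,\,fn/(1+\varepsilon')\}$ in place of $K$.

Drawing a fixed number $\theta$ of RR sets is the case of Algorithm~\ref{alg:select} with the constant charge $h\equiv\rho$ and the budget $t=\theta\rho$. Lemma~\ref{lem:key} therefore covers the final phase of both algorithms, and we recover Theorem 3 of \cite{TIM}. The proof is in the appendix.

\begin{theorem}\label{thm:tim}
Under the triggering model, {\em TIM} and {\em TIM$^+$} take $O((k+\ell)(m+n)\log n/\varepsilon^2)$ expected time. They return a bad set with probability at most $2n^{-\ell}$ and $3n^{-\ell}$, respectively.
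\end{theorem}

Running either algorithm with $\ell+2$ in place of $\ell$ brings its failure probability below $n^{-\ell}$.

\section{Theoretical Comparisons}\label{sec:compare}

\noindent{\bf Comparison with Borgs et al.} The closest earlier proof is in the revised version of \cite{BBCL}, which analyzes budgeted sampling under the IC model in $O(k(m+n)\log n/\varepsilon^2)$ time. After the two standard facts, it takes four steps:
\begin{enumerate}
\item Two Chernoff bounds confine $\theta$ to a narrow deterministic interval (Lemma 3.4 there).
\item Further Chernoff bounds, with a case distinction, control the coverage of every seed set from both sides at a fixed sample size (Lemma 3.5).
\item An interpolation carries these estimates from the ends of the interval to $\theta$.
\item A perturbation argument turns them into an approximation ratio (Lemma 3.6).
\end{enumerate}
Lemma~\ref{lem:key} replaces all four by one exponential moment and one use of Markov's inequality. Their theorem is stated with success probability $3/5$, but their tail bounds are much stronger than that. We therefore claim only the proof as new, and not the fact that budgeted sampling succeeds with high probability.

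Seddighin \cite[Section 4]{Seddighin} gives a compact version of the same plan, with success probability $1/3$. It bounds $\theta$ by Markov's inequality and coverages by Bernstein's inequality. The latter bound is proved for a fixed sample size, so using it at the stopping time calls for a further step.

\header{Comparison with Two-Phase Methods.} {\em TIM} \cite{TIM}, {\em IMM} \cite{IMM} with Chen's resampling correction \cite{Chen}, and Zhang's algorithm \cite{Zhang} determine a sample size first and then draw new samples. Zhang's first phase avoids doubling by using the stopping rule of Dagum et al.\ \cite{DKLR}, with the same node weights as in Equation~\ref{eq:cost}. Peng \cite{Peng} uses a similar pilot run in a dynamic setting. A two-phase proof needs a tail bound for the first phase, concentration bounds for the second, and a bound on the expected sample size for the running time. Theorem~\ref{thm:main} needs one tail bound, and its running time is immediate from the stopping rule.

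\header{Borrowed Ideas.} The analysis of {\em IMM} already uses martingales and a union bound over the bad sets only. It bounds the coverages of $S^\circ$ and of each bad set separately, at a sample size known to be large. Our change is to put both coverages {\em and the cost} into the one score of Equation~\ref{eq:score}, which removes the sample size from the argument. The stopped exponential supermartingale goes back to Ville \cite{Ville} and Wald \cite{Wald}; see \cite{HRMS} for a modern account.

\section{Additional Related Work}

Stop-and-Stare \cite{SSA}, whose analysis was revisited in \cite{Huang}, and {\em OPIM-C} \cite{OPIM} enlarge the sample in rounds and test candidate solutions on independent samples. Guo et al.\ \cite{SUBSIM} speed up the generation of RR sets. These methods aim at practical efficiency, which we do not study.

Seddighin \cite{Seddighin} and Zhang \cite{Zhang} recently removed the factor $k$ from the running time by truncating the backward searches. Zhang's expected time is $O((m+n)\varepsilon^{-3}\log(2n/\delta))$ for failure probability $\delta$. For fixed $\ell$, this improves on Theorem~\ref{thm:main} when $k$ is much larger than $1/\varepsilon$. Those results need additional ideas, and we do not reprove them.

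\section{Conclusion}

The guarantee of Tang, Xiao, and Shi follows from one tail bound for budgeted sampling. The proof does not estimate the optimum, bound the number of samples from below, or show that any spread is estimated accurately. A natural next question is whether a score like that of Equation~\ref{eq:score} also simplifies the algorithms whose running time does not grow with $k$.

\appendix
\section*{Appendix}

The first three proofs complete Theorem~\ref{thm:main}. The last three concern Section~\ref{sec:ext} only.

\header{Proof of Lemma~\ref{lem:rr}.} Given $g$, the set $S$ covers $R$ exactly when the root is reachable from $S$, which has probability $I(S)/n$. Averaging over $g$ gives the first claim. The function $c=\sum_{v\in V}\frac{1+d(v)}{m+n}\,x_{\{v\}}$ is a convex combination of the functions $x_{\{v\}}$. Each of these has mean at most $\rho$, because $v$ belongs to some size-$k$ set. \done

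\header{Proof of Lemma~\ref{lem:greedy}.} Let $C$ be the number of sets covered by $S^\circ$, and $C_j$ the number covered after $j$ greedy steps. At that point, the $k$ nodes of $S^\circ$ cover at least $C-C_j$ of the uncovered sets, so the next step gains at least $(C-C_j)/k$. Hence $C-C_k\le(1-1/k)^kC\le C/e$.

For the running time, list the sets that contain each node, and keep the unselected nodes in doubly linked buckets indexed by their numbers of uncovered sets. When a set is first covered, move each of its unselected nodes down one bucket. There are at most $\sum_i|R_i|$ moves. The index of the highest nonempty bucket starts at no more than $\theta\le\sum_i|R_i|$ and never rises, so finding the $k$ maxima also fits in the bound. \done

\header{Proof of Lemma~\ref{lem:key}.} Fix a bad set $S$, and let $Z$ be the score (Equation~\ref{eq:score}) of a random RR set. By Lemma~\ref{lem:rr}, $\E[x_S]\le(\alpha-\varepsilon)\rho$ and $\E[x_{S^\circ}]=\rho$. Together with $\E[h]\le\rho$, $|Z|\le3/2$, and $\alpha<2/3$, this gives
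\[
\E[Z]\le-\frac{\varepsilon\rho}{2},\qquad
\E[Z^2]\le\frac32\,\E\Big[x_S+\alpha x_{S^\circ}+\frac\varepsilon2h\Big]\le3\alpha\rho\le2\rho .
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$,
\begin{equation}\label{eq:mgf}
\E\big[e^{\varepsilon Z/4}\big]\le1-\frac\varepsilon4\cdot\frac{\varepsilon\rho}2+\frac{\varepsilon^2}{16}\cdot2\rho=1 .
\end{equation}

Let $M_j=\prod_{i\le\min\{j,\theta\}}e^{\varepsilon Z(R_i)/4}$, so that $M_0=1$. The first $j$ samples determine whether $\theta\le j$. If $\theta\le j$, then $M_{j+1}=M_j$. Otherwise, $M_{j+1}$ is $M_j$ times a fresh factor, whose mean is at most $1$ by Equation~\ref{eq:mgf}. Hence $\E[M_j]\le1$ for all $j$. As $h$ takes finitely many values, all positive, $\theta$ is bounded, and so $\E[M_\theta]\le1$.

If the algorithm returns $S$, then Equations \ref{eq:high} and \ref{eq:tau} give
\[
M_\theta\ge e^{\varepsilon^2t/8}\ge n^\ell\binom nk .
\]
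By Markov's inequality, this has probability at most $n^{-\ell}/\binom nk$. Summing over the at most $\binom nk$ bad sets proves the lemma. \done

\header{Proof of Lemma~\ref{lem:mu}.} Draw $k$ nodes independently, with probabilities $d(v)/m$. They cover a given set $R$ with probability $\kappa(R)$. By Lemma~\ref{lem:rr}, $n\mu$ is therefore an average of expected spreads of nonempty sets of at most $k$ nodes, so $1\le n\mu\le\OPT$.

Every node of $R$ other than the root has an edge into $R$, so $|R|\le1+w(R)$. Also, $w(R)\le m\kappa(R)$. The size and the generation time of $R$ are thus $O(1+m\kappa(R))$, and $1+m\mu\le(m+n)\mu$. \done

\header{Proof of Lemma~\ref{lem:kpt}.} Regard all $L$ batches as drawn in advance. For $y\in[0,1]$ we have $2^y\le1+y$ and $e^{-y}\le1-y/2$, so
\begin{equation}\label{eq:batch}
\E[2^{s_i}]\le e^{N_i\mu},\qquad \E[e^{-s_i}]\le e^{-N_i\mu/2}.
\end{equation}
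If iteration $i$ returns $K>\OPT$, then $s_i>a$ and, as $\OPT\ge n\mu$, also $s_i>2N_i\mu$. It follows that
\[
s_i\log2-N_i\mu>(\log2-1/2)\,s_i>a/6 .
\]
By Equation~\ref{eq:batch} and Markov's inequality, this has probability at most $e^{-a/6}=n^{-\ell}/\log_2n$. The default output $1$ is at most $\OPT$, so summing over $i$ gives $\Pr[K>\OPT]\le n^{-\ell}$.

Let $J$ be the iteration that returns, with $J=L+1$ for the default output. In all cases $1/K\le2^{J+1}/n$, and $O(a2^J)$ sets are drawn. It remains to show that $\E[2^J]=O(1/\mu)$. For $1\le i\le L$, Equation~\ref{eq:batch} and Markov's inequality give
\[
\Pr[J>i]\le\Pr[s_i\le N_i2^{-i}]\le\min\Big\{1,\;e^{N_i2^{-i}(1-2^{i-1}\mu)}\Big\}\le e^{1-2^{i-1}\mu},
\]
where the last step uses $N_i2^{-i}\ge a\ge1$. Since $2^ie^{-2^{i-1}\mu}\le4\int_{2^{i-2}}^{2^{i-1}}e^{-\mu y}\,dy$, we obtain
\[
\E[2^J]=2+\sum_{i=1}^{L}2^i\Pr[J>i]\le2+4e\int_0^\infty e^{-\mu y}\,dy=2+\frac{4e}{\mu},
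\]
which is $O(1/\mu)$ because $\mu\le1$. \done

\header{Proof of Theorem~\ref{thm:tim}.} Condition on everything before the final phase. If the estimate in use ($K$ or $K^+$) is at most $\OPT$, then $\theta\rho\ge\lambda/n\ge\tau$. Lemma~\ref{lem:key}, with $h\equiv\rho$ and $t=\theta\rho$, then bounds the probability of a bad output by $n^{-\ell}$. With Lemma~\ref{lem:kpt}, this gives $2n^{-\ell}$ for {\em TIM}.

For {\em TIM$^+$}, we must add the probability that $K\le\OPT$ but $f>(1+\varepsilon')\rho$. Condition on a run of Algorithm~\ref{alg:kpt} with $K\le\OPT$. Then $f\theta'$ is stochastically dominated by a binomial variable $B$ with mean $\theta'\rho\ge\lambda'/n$. The Chernoff bound
\[
\Pr\big[B\ge(1+\varepsilon')\E[B]\big]\le\exp\Big(-\frac{\varepsilon'^2}{2+\varepsilon'}\,\E[B]\Big)
\]
shows that the added probability is at most $n^{-\ell}$.

For the running time, let $u=\ell\varepsilon^2/(k+\ell)\le1$. Since $\varepsilon'\ge\sqrt u$, we have $\lambda'/n\le3\ell\log n/u$. Thus $a$, $\lambda/n$, and $\lambda'/n$ are all $O(Q)$, where $Q=(k+\ell)\log n/\varepsilon^2$. By Lemma~\ref{lem:kpt} and $K^+\ge K$, either algorithm draws $O(Q/\mu)$ RR sets in expectation. Whether a set is drawn depends only on the earlier sets, so by Lemma~\ref{lem:mu} their expected total size and generation time are $O(Q/\mu)\cdot O((m+n)\mu)=O(Q(m+n))$. By Lemma~\ref{lem:greedy}, the remaining work is linear in $n$ plus their total size. \done

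\end{document}
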